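# Measurement Counts Need Not Add: Limits of Convex Recovery with Partitioned Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the blocks of a block-sparse signal are split into $L$ parts of known block-sparsity. Optimally weighted $\ell_{1,2}$ minimization then needs about as many Gaussian measurements as the parts need in total when measured separately. We ask whether another regularizer can beat this sum, and whether the sum is attainable for every kind of prior information on the parts. We consider exact, noiseless recovery with an arbitrary convex regularizer that is fixed before the measurements are drawn. For parts described by finite sets, or by sets closed under real scalar multiplication, we prove that the optimal worst-case statistical dimension is never below the sum. It can, however, be almost the ambient dimension. For all $L\ge2$ and $k\ge3$ we construct $L$ highly coherent dictionaries in $\mathbb R^k$ such that a 1-sparse signal in any one of them is recovered by weighted $\ell_1$ minimization from two measurements, whereas the best convex regularizer needs exactly $(L-1)k+2$ measurements for their concatenation. With at most $N$ atoms per dictionary, the worst-case loss factor has order $\min\{k,\log N\}$. A small constant fraction is already lost for two block-sparse parts whose prior offers a choice between two count patterns. Finally, for every signal set, the optimal cost per part of many copies converges to the minimax risk of proximal denoising.

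## I. Introduction

Compressed sensing reconstructs a structured vector $x\in\mathbb R^n$ from
$$y=Ax, \tag{1}$$
where, throughout this paper, $A\in\mathbb R^{m\times n}$ has independent standard normal entries. The usual decoder fixes a convex function $f$ and solves
$$\mathsf P_f:\qquad \min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad Az=y. \tag{2}$$
If $x$ consists of blocks $x_b\in\mathbb R^k$ of which few are non-zero, one takes
$$f(z)=\|z\|_{1,2,w}=\sum_b w_b\|z_b\|. \tag{3}$$

Daei, Haddadi and Amini [1] assume that the blocks are divided into $L$ parts and that the number of non-zero blocks in each part is known. They compute optimal weights in (3). Their Theorem 3 says that, with these weights and up to a lower-order error, the required number of measurements is the sum of the numbers required by the parts on their own. Mixing the parts in (1) therefore costs essentially nothing. We call this property *additivity*.

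There are two ways in which one might improve this theorem. A regularizer that couples the parts might go below the sum. Alternatively, additivity might hold for any prior information that concerns each part separately, with weights replaced by a suitable joint regularizer. The second possibility is plausible because degrees of freedom add, and so do the statistical dimensions of products of cones. We show that neither improvement is possible.

### A. Contributions

Let $\kappa(\Sigma)$ be the smallest worst-case statistical dimension that a convex regularizer can achieve on a signal set $\Sigma$; see (7).

1. **The sum is a lower bound.** If each $\Sigma_i$ is finite or closed under real scalar multiplication, then $\kappa(\prod_i\Sigma_i)\ge\sum_i\kappa(\Sigma_i)$ (Theorem 1).
2. **Additivity can fail completely.** One can always regularize a single part and spend one measurement on each remaining coordinate. For certain coherent dictionaries no convex regularizer saves even one measurement over this strategy, although each part alone needs only two (Theorem 2).
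3. **The worst loss is logarithmic in the dictionary size.** For unions of at most $N$ lines in $\mathbb R^k$ with $\kappa\le3$, the largest joint cost of $L\ge2$ parts is $\Theta(L\min\{k,\log N\})$ (Theorem 3).
4. **Failure does not require a dictionary.** For every block length, a prior consisting of two alternative count patterns can cause a loss that is a small fixed fraction of the dimension (Theorem 4).
5. **The amortized cost is a denoising risk.** For every non-empty $\Sigma$, the ratio $\kappa(\Sigma^L)/L$ converges to the minimax risk of proximal denoising on $\Sigma$ (Theorem 5).

The results concern exact recovery by (2). They do not cover regularizers that depend on $A$ or $y$, and they do not exclude approximate recovery.

### B. Related Works and Key Differences

For weighted $\ell_1$ minimization, additivity appears in the statistical-physics analysis of [2]. It was proved for upper bounds with two parts in [3], and for any number of parts, with matching lower bounds, in [4]. The block-sparse case is treated in [1] and [5]. These works optimize weights within one family of norms. Our lower bounds apply to all convex functions.

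McCoy and Tropp [6] show that statistical dimensions add in the demixing of randomly rotated components, for general convex penalties $f_i$. Their program is given the true values $f_i(x_i)$. In our setting, such information reduces the feasible cone to a product, and the counts again add. Theorem 2 shows that no choice of joint regularizer can replace this information.

Lower bounds for signals that have several structures at once are given in [7], [8] and [9]. They concern intersections of models, and regularizers assembled from prescribed norms. Here each structure occupies its own coordinates and the regularizer is unrestricted.

Traonmilin, Gribonval and Vaiter [10] formulate the search for an optimal convex regularizer. They mention the worst-case statistical dimension as a criterion, but their optimality results for sparse and low-rank models use restricted isometry constants. Limits of convex regularization under scalar priors are expressed through proximal denoising in [11] and [12]. The link between denoising and phase transitions was conjectured in [13], and was established for a given regularizer and signal, up to error terms, in [14] and [15]. Theorem 5 optimizes over all regularizers and allows an arbitrary set of vectors. We know of no earlier example in which additivity fails for every convex regularizer.

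Several ideas below have classical sources. The phenomenon in Theorem 2 resembles a theorem of Debreu and Koopmans [16]: in a quasiconvex sum of non-constant functions of separate variables, all summands but at most one are convex. The deletion procedure in Lemma 1 is modeled on the degeneracy ordering of a graph [17]. The upper bound in Theorem 3 combines a variational argument of the kind used for the Gaussian Minkowski problem [18] with Talagrand's transport inequality [19].

### C. One Source per Band

In the direction-of-arrival application of [1], sparse coefficients pass through a dictionary before they are measured, and the number of sources in each angular band is known. Our main example is an abstract version of this setting. Band $i$ has its own $k$ coordinates, its own dictionary $F_i\in\mathbb R^{k\times N}$, and one source.

For a dictionary $F$, let $\Sigma(F)$ be the set of real multiples of its columns. Weighted $\ell_1$ minimization over the coefficients corresponds to (2) with
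$$\|z\|_{F,w}=\min\Big\{\sum_j w_j|c_j|:\ Fc=z\Big\}, \tag{4}$$
which is $+\infty$ outside the range of $F$. Our dictionaries have nearly parallel columns. They are not steering matrices of a uniform linear array.

Section II collects the tools and Section III defines the problem. Sections IV, V and VI treat the lower bound, the counterexamples and the amortized cost, respectively. Section VII concludes. The proofs are in the Appendix.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $g$ is a standard normal vector of the appropriate dimension. We write $\mathrm{cone}(S)$ for the convex conic hull of $S$ and $C^\circ$ for the polar of a cone $C$. The variable $\chi_k$ is the norm of a standard normal vector in $\mathbb R^k$, and $\varphi(t)=\mathbb E(\chi_k-t)_+^2$. Logarithms are natural.

## II. Preliminaries

### A. Subdifferentials

A set of pairs $(x,z)$ is *cyclically monotone* if $\sum_{l=1}^r\langle z_l,x_{l+1}-x_l\rangle\le0$ for every finite sequence of its pairs, where $x_{r+1}=x_1$. Rockafellar's theorem [20, Thm. 24.8] states that every such set lies in the graph of $\partial f$ for some closed proper convex function $f$.

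### B. Descent Cones

The descent cone of a convex function $f$ at $x$ is
$$\mathcal D(f,x)=\{h:\ f(x+th)\le f(x)\text{ for some }t>0\}.$$
We say that $f$ *recovers* $x$ if $x$ is the unique solution of $\mathsf P_f$. This happens exactly when $\mathcal D(f,x)\cap\mathrm{null}(A)=\{0\}$.

### C. Statistical Dimension

For a convex cone $C\subseteq\mathbb R^n$, let $\Pi_C$ be the projection onto its closure. The statistical dimension is $\delta(C)=\mathbb E\|\Pi_Cg\|^2$. We have
$$\|\Pi_Cg\|^2=\mathrm{dist}^2(g,C^\circ)=\sup_{h\in C}\big(2\langle g,h\rangle-\|h\|^2\big)=\Big(\sup_{h\in C,\ \|h\|\le1}\langle g,h\rangle\Big)^2. \tag{5}$$
The program $\mathsf P_f$ passes from failure to success at $m=\delta(\mathcal D(f,x))+O(\sqrt n)$ [15]. We use five further facts.

- **(S1)** The statistical dimension is monotone, is additive over orthogonal sums, and does not depend on the ambient space. A ray has $\delta=1/2$, and $\delta(C)+\delta(C^\circ)=n$.
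- **(S2)** For $t\ge0$, $\delta(\mathcal D(f,x))\le\mathbb E\,\mathrm{dist}^2(g,t\,\partial f(x))$.
- **(S3)** If $\mathrm{dist}(h,C')\le\eta\|h\|$ for all $h\in C$, then $\sqrt{\delta(C)}\le\sqrt{\delta(C')}+\eta\sqrt n$.
- **(S4)** If every point of $C$ is the limit of a sequence $h_l\in C_l$, then $\delta(C)\le\liminf_l\delta(C_l)$.
- **(S5)** If $C$ is closed and $A_m$ is a Gaussian matrix with $m$ rows, then
$$\delta(C)\le\sum_{m=0}^{n-1}\mathbb P\big(C\cap\mathrm{null}(A_m)\ne\{0\}\big)\le\delta(C)+1. \tag{6}$$

Facts (S1) and (S2) are in [15]. Fact (S3) follows from the last expression in (5) by projecting $h$ onto the closure of $C'$. Fact (S4) follows from the first supremum in (5) and Fatou's lemma.

Fact (S5) is immediate for subspaces. For other cones, the Crofton formula [15, Sec. 5] gives the $m$th probability as $2(v_{m+1}+v_{m+3}+\cdots)$. Here the intrinsic volumes $v_j$ form a probability distribution with mean $\delta(C)$. The sum in (6) is therefore $\sum_j2\lceil j/2\rceil v_j$.

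## III. Model and Methodology

A *model* is a non-empty set $\Sigma\subseteq\mathbb R^n$. It is *homogeneous* if $\lambda\Sigma\subseteq\Sigma$ for all real $\lambda$. Unions of subspaces and sets of low-rank matrices are examples. A *regularizer* for $\Sigma$ is a convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is finite on $\Sigma$. It need not be separable, symmetric or efficiently computable.

**Definition 1.** With infima over all regularizers for $\Sigma$, and with the distance to the empty set equal to $+\infty$, put
$$\kappa(\Sigma)=\inf_f\sup_{x\in\Sigma}\delta(\mathcal D(f,x)),\qquad 
\bar\kappa(\Sigma)=\inf_f\sup_{x\in\Sigma}\mathbb E\,\mathrm{dist}^2(g,\partial f(x)). \tag{7}$$

By (S2), $\kappa\le\bar\kappa$. The second quantity is a minimax denoising risk. Indeed, for real-valued $f$, the expectation in (7) is the supremum over $\sigma>0$ of $\sigma^{-2}\mathbb E\|\mathrm{prox}_{\sigma f}(x+\sigma g)-x\|^2$ [14].

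Separate prior information on $L$ parts is described by a product $\Sigma_1\times\cdots\times\Sigma_L$ with $\Sigma_i\subseteq\mathbb R^{n_i}$. The next three sections address these questions:

1. Can the product be cheaper than $\sum_i\kappa(\Sigma_i)$?
2. How much more expensive can it be?
3. What is the cost per part when there are many parts?

Our starting point is an elementary observation. If $T\subseteq\Sigma$ and $x$ maximizes $f$ over $T$, then
$$\mathrm{cone}(T-x)\subseteq\mathcal D(f,x). \tag{8}$$
Thus a set $T$ whose cones are all large defeats every regularizer.

## IV. A Lower Bound for Joint Recovery

We first show that (8) is the only obstruction.

**Lemma 1.** *Define*
$$\kappa_0(\Sigma)=\sup_{T}\ \min_{x\in T}\ \delta(\mathrm{cone}(T-x)),$$
*where $T$ ranges over the non-empty finite subsets of $\Sigma$. Then $\kappa(\Sigma)\ge\kappa_0(\Sigma)$, with equality if $\Sigma$ is finite or homogeneous.*

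Proof. See Appendix A.

**Theorem 1.** *If each $\Sigma_i\subseteq\mathbb R^{n_i}$ is finite or homogeneous, then*
$$\sum_{i=1}^L\kappa(\Sigma_i)\ \le\ \kappa\Big(\prod_{i=1}^L\Sigma_i\Big)\ \le\ \min_i\Big\{\kappa(\Sigma_i)+\sum_{j\ne i}n_j\Big\}. \tag{9}$$
*For arbitrary models, $\kappa(\prod_i\Sigma_i)\le\sum_i\bar\kappa(\Sigma_i)$.*

Proof. See Appendix B.

The model of [1] lies at the lower end of (9).

**Corollary 1.** *Let $\Sigma_i$ consist of the vectors with $q_i$ blocks of length $k$, at most $s_i$ of them non-zero, where $1\le s_i\le q_i$. Put $\alpha_i=s_i/q_i$ and*
$$\widehat m=\sum_{i=1}^L\min_{\omega\ge0}\big\{s_i(k+\omega^2)+(q_i-s_i)\varphi(\omega)\big\}.$$
*Then*
$$\widehat m-\sum_{i=1}^L\Big(\frac12+\frac2{\sqrt{\alpha_i}}\Big)\le\kappa\Big(\prod_i\Sigma_i\Big)\le\widehat m.$$

Proof. See Appendix B.

The number $\widehat m$ is the bound obtained in [1] with optimal weights. For fixed accuracies $\alpha_i$, other convex regularizers can therefore lower the worst-case statistical dimension by at most a constant per part.

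## V. Failure of Additivity

### A. The Largest Possible Loss

Our main result shows that the trivial upper bound in (9) is essentially attained.

**Theorem 2.** *Let $L\ge2$, $k\ge3$ and $\zeta\in(0,1)$. There are an integer $N$, dictionaries $F_1,\dots,F_L\in\mathbb R^{k\times N}$, and independent random signals $x_i\in\Sigma(F_i)$ with the following properties.*

*(a) For each $i$ there are positive weights $w$ such that, with probability at least $1-\zeta$, the function $\|\cdot\|_{F_i,w}$ recovers all of $\Sigma(F_i)$ from two Gaussian measurements.*

*(b) If $m\le(L-1)k+1$, then every regularizer for $\prod_i\Sigma(F_i)$ recovers $x=(x_1,\dots,x_L)$ with probability at most $\zeta$. The probability is over $x$ and an independent Gaussian matrix with $m$ rows.*

*(c) If $m=(L-1)k+2$, then some regularizer recovers all of $\prod_i\Sigma(F_i)$ with probability at least $1-\zeta$.*

*If $\zeta\le1/(Lk)$, then also $\kappa(\Sigma(F_i))\le3$ for every $i$, while $\kappa(\prod_i\Sigma(F_i))\ge(L-1)k$.*

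Proof. See Appendix E.

The regularizer in (b) may depend on the dictionaries and on the law of $x$. It may also be randomized independently of $A$ and $x$. The obstruction is due to convexity: differences of signals lie in finitely many subspaces of dimension at most $2L$, so $2L$ Gaussian measurements almost surely determine every signal.

The proof rests on two lemmas. Call a finite set $\Gamma\subset\mathbb R\times\mathbb R^{k-2}$ an *$\epsilon$-chain* if
$$\|\xi-\xi'\|\le\epsilon|u-u'|\qquad\text{for all }(u,\xi),(u',\xi')\in\Gamma.$$
Let $F(\Gamma,\eta)$ be the dictionary with columns $(1,\eta p)\in\mathbb R^k$ for $p\in\Gamma$.

**Lemma 2.** *Let $k\ge3$, $\zeta\in(0,1)$ and $\epsilon=\zeta^{3/2}/(48\sqrt k)$. For each $\epsilon$-chain $\Gamma$ there are positive weights $w$ and $\eta_0>0$ such that the following holds for $F=F(\Gamma,\eta)$ whenever $0<\eta\le\eta_0$. With probability at least $1-\zeta$, the function $\|\cdot\|_{F,w}$ recovers all of $\Sigma(F)$ from two Gaussian measurements. Moreover, $\kappa(\Sigma(F))\le2+k\zeta$.*

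Proof. See Appendix C.

The weights in Lemma 2 have slopes that grow geometrically along the chain. This is harmless for one part, where only level sets matter. In a product, a move in one part can be traded against a move in another. The next lemma describes the effect of these trades. Let
$$\mathcal K=\{(a,u,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{k-2}:\ \|\xi\|<\epsilon|u|\}. \tag{10}$$

**Lemma 3.** *Let $k\ge3$ and $\epsilon>0$. If $D\subseteq\mathbb R^{Lk}$ is a closed convex cone with $D\cup(-D)\supseteq\mathcal K^L$, then $D$ contains a subspace $H$ of dimension $(L-1)k+1$ and a vector outside $H$.*

Proof. See Appendix D.

### B. Dependence on the Number of Atoms

The proof of Theorem 2 uses compactness and gives no bound on $N$. A second, explicit construction gives the correct order of the loss for every $N$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $L\ge2$, $k\ge3$ and $N\ge2$.*

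*(a) Some union $\Sigma$ of at most $N$ lines through the origin of $\mathbb R^k$ has $\kappa(\Sigma)\le3$ and $\kappa(\Sigma^L)\ge cL\min\{k,\log N\}$.*

*(b) Any $L$ unions $\Sigma_i$ of at most $N$ such lines satisfy $\kappa(\prod_i\Sigma_i)\le CL\min\{k,\log N\}$.*

Proof. See Appendix F.

Every union of lines has $\kappa\ge1/2$. The worst ratio of joint to separate cost is therefore $\Theta(\min\{k,\log N\})$. In particular, it is unbounded for two parts and $N=k$ atoms.

### C. Two Alternative Count Patterns

The last example involves no dictionary and no information on the non-zero values. Let $\Sigma_{q_1,q_2,s}$ consist of the vectors with $q_1+q_2$ blocks of length $k$ whose block support either

- lies within the first $q_1$ blocks, or
- consists of at most $s$ of the last $q_2$ blocks.

Each alternative is a count prior of the type studied in [1].

**Theorem 4.** *For every $k\ge1$ there are $\rho_1,\rho_2>1$ such that, for all sufficiently large $s$, the model $\Sigma=\Sigma_{\lceil\rho_1s\rceil,\lceil\rho_2s\rceil,s}$ satisfies*
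$$\kappa(\Sigma\times\Sigma)\ge2\kappa(\Sigma)+s/5.$$

Proof. See Appendix G.

The relative loss here is small. It nevertheless grows linearly with the dimension, and so eventually exceeds the width of the phase transition.

## VI. Number of Measurements per Part

**Theorem 5.** *For every non-empty $\Sigma\subseteq\mathbb R^n$,*
$$\lim_{L\to\infty}\frac{\kappa(\Sigma^L)}L=\bar\kappa(\Sigma).$$

Proof. See Appendix H.

Theorems 1 and 5 together give a criterion for additivity.

**Corollary 2.** *A finite or homogeneous model satisfies $\kappa(\Sigma^L)=L\kappa(\Sigma)$ for all $L$ if and only if $\kappa(\Sigma)=\bar\kappa(\Sigma)$.*

**Remark (Prior work).** In [13], the phase transition is predicted by a minimax denoising risk, with one tuning for the whole signal class. For the best convex regularizer, Theorem 5 shows that this prediction is exact after amortization, for every class. For a single copy it can be wrong by a factor of order $n$, by Theorem 3(a) and the last bound in Theorem 1. The reason is that the scale $t$ in (S2) may depend on the signal, whereas the scale in $\bar\kappa$ may not. In the model of [1] the optimal scale is determined by the known count, which explains why additivity holds there.

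## VII. Conclusion

For finite and homogeneous models, the sum of the separate measurement counts is a lower bound for every convex regularizer. Block-sparse signals with known counts essentially attain it. Other priors of the same product form can force the decoder to give up the structure of all parts but one. For many copies of a model, the cost per copy is the minimax proximal denoising risk. We have not determined the largest loss that is possible for priors on the block support alone; Theorem 4 shows only that it can be a positive fraction of the dimension.

## Appendix

### A. Proof of Lemma 1

The inequality $\kappa\ge\kappa_0$ follows from (8).

*Finite models.* Repeatedly delete from the current set a point whose cone has statistical dimension at most $\kappa_0$. Number the points $x_1,\dots,x_N$ in reverse order of deletion. Then $K_j=\mathrm{conv}\{x_1,\dots,x_j\}$ and $C_j=\mathrm{cone}(K_j-x_j)$ satisfy $\delta(C_j)\le\kappa_0$.

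For $M>1$, put $f=\sum_iM^i\,\mathrm{dist}(\cdot,K_i)$. The terms with $i\ge j$ vanish at $x_j$. The terms with $i<j$ have total Lipschitz constant at most $M^j/(M-1)$. Also, $\mathrm{dist}(x_j+th,K_j)\ge t\,\mathrm{dist}(h,C_j)$. Hence every $h\in\mathcal D(f,x_j)$ has $\mathrm{dist}(h,C_j)\le\|h\|/(M-1)$. Apply (S3) and let $M\to\infty$.

*Homogeneous models.* We show by induction on $d=\dim\mathrm{span}\,\Sigma$ that norms come arbitrarily close to $\kappa_0$.

It suffices to construct the norm on the span. Indeed, let $\Pi$ be the projection onto the span, and extend a norm $f$ by $f(\Pi z)+M\|z-\Pi z\|$. A descent direction $h$ of the extension at $x\in\Sigma$ satisfies $\Pi h\in\mathcal D(f,x)$ and $\|h-\Pi h\|\le\mathrm{Lip}(f)\|h\|/M$, so (S3) applies. We may thus work in $\mathbb R^d$. If $\kappa_0\ge d$, which includes the case $d=0$, any norm works. Assume $\kappa_0<d$.

Choose a basis $b_1,\dots,b_d\in\Sigma$. Choose increasing finite symmetric sets $T_l\subseteq\Sigma$ that contain this basis and whose union is dense in $\Sigma$. Starting from $T_l$, select a point $x$ whose cone in the current set has $\delta\le\kappa_0$. By symmetry, $-x$ has the same property. Stop if $x$ is one of the $\pm b_i$; otherwise delete $\pm x$ and repeat.

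Let $K_l$ be the convex hull of the remaining points and $p_l$ its gauge. The last selected point has a cone different from $\mathbb R^d$, so it lies on the boundary of $K_l$. Thus $\max_ip_l(b_i)=1$. Points of $T_l$ outside $K_l$ were deleted, so
$$x\in T_l,\ p_l(x)>1\quad\Longrightarrow\quad\delta(\mathrm{cone}(K_l-x))\le\kappa_0. \tag{11}$$
The $p_l$ are uniformly Lipschitz. Pass to a subsequence that converges locally uniformly to a seminorm $p\ne0$.

Let $x\in\Sigma$ with $p(x)=1$. By homogeneity and density, along a further subsequence there are $x_l\in T_l$ with $x_l\to x$ and $p_l(x_l)>1$. Every $z$ with $p(z)<1$ lies in $K_l$ for large $l$. So (11) and (S4) give $\delta(\mathrm{cone}(\{p<1\}-x))\le\kappa_0$. Taking closures and rescaling,
$$\delta(\mathcal D(p,x))\le\kappa_0\qquad\text{for all }x\in\Sigma\text{ with }p(x)>0. \tag{12}$$

Let $U=\{p=0\}$, a proper subspace. By induction there is a norm $f_1$ on $\mathbb R^d$ whose descent cones on $\Sigma\cap U$ have $\delta\le\kappa_0+\varepsilon$. Put $f=p+\eta f_1$. For $x\in\Sigma\cap U$ we have $\mathcal D(f,x)\subseteq\mathcal D(f_1,x)$.

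For $x\in\Sigma\setminus U$ and $h\in\mathcal D(f,x)$, put $\beta=\eta\,\mathrm{Lip}(f_1)\|h\|/p(x)$. Then $p(x+th)\le(1+t\beta)p(x)$ for some $t>0$. Dividing by $1+t\beta$ shows that $h-\beta x\in\mathcal D(p,x)$. This cone is invariant under translation by $U$. It therefore also contains $h-\beta\bar x$, where $\bar x$ is the projection of $x$ onto $U^\perp$. Since $p$ is a norm on $U^\perp$, the ratio $\|\bar x\|/p(x)$ is bounded. Hence $\mathrm{dist}(h,\mathcal D(p,x))=O(\eta)\|h\|$, uniformly in $x$. For small $\eta$, (12) and (S3) complete the induction. ∎

### B. Proofs of Theorem 1 and Corollary 1

For finite sets $T_i\subseteq\Sigma_i$ and $x\in\prod_iT_i$,
$$\mathrm{cone}\Big(\prod_iT_i-x\Big)=\prod_i\mathrm{cone}(T_i-x_i).$$
By (S1), $\kappa_0(\prod_i\Sigma_i)\ge\sum_i\kappa_0(\Sigma_i)$. Lemma 1 now gives the lower bound in (9). For the upper bound, use a regularizer that depends on part $i$ alone. For the last assertion, use $f(x)=\sum_if_i(x_i)$ and (S2) with $t=1$. This proves Theorem 1.

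For the corollary, first consider one part with parameters $q,s$. If $x$ has $s'\le s$ non-zero blocks, then
$$\mathbb E\,\mathrm{dist}^2(g,\omega\,\partial\|\cdot\|_{1,2}(x))=s'(k+\omega^2)+(q-s')\varphi(\omega). \tag{13}$$
This is non-decreasing in $s'$ because $\varphi\le k$. The upper bound follows from the last assertion of Theorem 1.

A regularizer $f$ for one part is finite on the convex hull of the model, which is the whole space. Hence it is continuous. Let $T$ be the compact set of vectors with exactly $s$ non-zero blocks whose vector $a$ of non-zero block norms satisfies $\sum_ba_b=s$ and $\|a-\mathbf 1\|\le1/2$. Let $x$ maximize $f$ on $T$, and let $z\in\mathrm{cone}(T-x)^\circ$. Then $x$ also maximizes $\langle z,\cdot\rangle$ on $T$. This has three consequences.

- Changing the direction of a non-zero block gives $z_b=\lambda_bx_b/a_b$ with $\lambda_b\ge0$.
- Moving a block to an empty position $c$ gives $\|z_c\|\le\min_b\lambda_b$.
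- Varying $a$ gives $\lambda=t\mathbf 1+t'(a-\mathbf 1)$, where $t'\ge0$ and $t$ is the mean of the $\lambda_b$.

So $z$ lies in the sum of $\mathrm{cone}(\partial\|\cdot\|_{1,2}(x))$ and the ray generated by $((a_b-1)x_b/a_b)_b$. These two cones are orthogonal. By (8) and (S1),
$$\delta(\mathcal D(f,x))\ge\delta(\mathcal D(\|\cdot\|_{1,2},x))-\tfrac12.$$

For a norm $f_0$ and $x\ne0$, [15, Thm. 4.3] states that the infimum over $t$ in (S2) exceeds the statistical dimension by at most $2\sup_{z\in\partial f_0(x)}\|z\|/f_0(x/\|x\|)$. For $\|\cdot\|_{1,2}$ we may equalize the non-zero block norms without changing the subdifferential, and this error is then $2\sqrt{q/s}$. Summing over the parts by Theorem 1 gives the lower bound. ∎

### C. Proof of Lemma 2

Write $A=[A_0\ A_1]$ with $A_0\in\mathbb R^{2\times2}$. We have $\|A_0^{-1}\|_F^2=d_1^{-2}+d_2^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other row. Each $d_i$ is distributed as $|N(0,1)|$, so both exceed $\zeta/4$ with probability at least $1-\zeta/2$. By Markov's inequality, $\|A_1\|_F^2\le4k/\zeta$ with probability at least $1-\zeta/2$. On both events, the rows $c_1,c_2$ of $A_0^{-1}A_1$ have norm at most $12\sqrt k\,\zeta^{-3/2}=1/(4\epsilon)$. Fix such an $A$.

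List the points $(u_i,\xi_i)$ of $\Gamma$ with $u_1<\dots<u_N$. Column $i$ of $A_0^{-1}AF$ is $(1+\eta r_i,\ \eta v_i)$, where
$$r_i=\langle c_1,\xi_i\rangle,\qquad v_i=u_i+\langle c_2,\xi_i\rangle.$$
Let $\Delta$ denote the forward difference in $i$. The chain condition gives
$$|\Delta r_i|\le\tfrac14\Delta u_i,\qquad \tfrac34\Delta u_i\le\Delta v_i\le\tfrac54\Delta u_i.$$
Define weights, independent of $A$ and $\eta$, by
$$w_1=1+16^N(u_N-u_1),\qquad \Delta w_i=16^i\Delta u_i.$$

Fix $j$ and put
$$\mu=4\cdot16^{j-1},\qquad \lambda=\frac{w_j-\mu v_j}{1+\eta r_j},\qquad z_i=\lambda(1+\eta r_i)+\mu v_i.$$
The numbers $r_j$ and $v_j$ are bounded in terms of $\Gamma$ and $\epsilon$. Hence there is $\eta_0>0$, independent of $A$ and $j$, such that $\lambda$ is well defined and $|\lambda|\eta\le1$ for $\eta\le\eta_0$.

The vector $z$ lies in the row space of $AF$. It satisfies $z_j=w_j$ and
$$2\cdot16^{j-1}\Delta u_i\le\Delta z_i\le6\cdot16^{j-1}\Delta u_i.$$
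Thus $w_i-z_i$ decreases strictly up to $i=j$ and increases strictly afterwards. Also $z_i\ge w_j-16^N(u_N-u_1)>0$. So $|z_i|<w_i$ for all $i\ne j$.

Suppose that $AFc=AF(ae_j)$ with $a>0$. Then
$$\sum_iw_i|c_i|\ge\langle z,c\rangle=aw_j,$$
with equality only for $c=ae_j$. The case $a<0$ is symmetric, and $a=0$ is trivial. Hence all of $\Sigma(F)$ is recovered.

Finally, the descent cones of $\|\cdot\|_{F,w}$ are polyhedral, hence closed. In (6), the terms with $m\ge2$ are at most $\zeta$, so $\kappa\le2+k\zeta$. ∎

### D. Proof of Lemma 3

The set $\mathcal K$ is open. It is invariant under multiplication by non-zero scalars and under translation by $\mathbb Re_1$.

We may assume $D\ne\mathbb R^{Lk}$. Choose $z=(z_1,\dots,z_L)\in D^\circ\setminus\{0\}$. If $v\in\mathcal K^L$ and $\langle z,v\rangle<0$, then $-v\notin D$, so $v\in D$. Since $\mathcal K^L$ is open and $D$ is closed,
$$\{v\in\mathcal K^L:\ \langle z,v\rangle\le0\}\subseteq D. \tag{14}$$

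Suppose that $\mathcal K^L$ meets $z^\perp$. The intersection is symmetric and open in $z^\perp$, so $D\supseteq z^\perp$. This suffices, because $Lk-1\ge(L-1)k+2$.

Suppose now that $\mathcal K^L$ misses $z^\perp$. If two components $z_i,z_j$ were non-zero, a generic $v\in\mathcal K^L$ would have $\langle z_j,v_j\rangle\ne0$ and $\sum_{l\ne j}\langle z_l,v_l\rangle\ne0$. Rescaling $v_j$ would then give a point of $\mathcal K^L\cap z^\perp$. So only one component is non-zero, say $z_1$.

The functional $\langle z_1,\cdot\rangle$ has no zero on $\mathcal K$, which forces $z_1\perp e_1$. Choose $v_1\in\mathcal K$ with $\langle z_1,v_1\rangle<0$. By (14), $D$ contains $(\mathbb Re_1+tv_1)\times\mathcal K^{L-1}$ for every $t>0$. The convex hull of $\mathcal K$ is $\mathbb R^k$. Hence $D$ contains $H=\mathbb Re_1\times\mathbb R^{(L-1)k}$ and the vector $(v_1,0,\dots,0)\notin H$. ∎

### E. Proof of Theorem 2

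Take $\epsilon$ from Lemma 2 and $\mathcal K$ from (10). Fix a dense sequence $v^{(1)},v^{(2)},\dots$ in $\mathcal K^L$. Removing rows cannot help recovery, so for (b) we may take $m=(L-1)k+1$.

Call a cone *$r$-rich* if it is generated by vectors $h_1,\dots,h_r$ such that $\|h_l-\sigma_lv^{(l)}\|\le1/r$ for some signs $\sigma_l$.

*Step 1: rich cones meet the null space.* We claim that
$$\theta_r:=\sup_{C\ r\text{-rich}}\mathbb P\big(C\cap\mathrm{null}(A)=\{0\}\big)\longrightarrow0. \tag{15}$$
Otherwise there are $r$-rich cones $C_r$, along a sequence $r\to\infty$, for which this probability stays bounded away from zero. By a diagonal argument, assume that each sign $\sigma_l$ is eventually constant in $r$.

Let $D$ be the closed convex cone generated by the limiting vectors $\sigma_lv^{(l)}$. Every point of $D$ is a limit of points of $C_r$. Also, $D\cup(-D)$ is closed and contains the dense sequence, so it contains $\mathcal K^L$. Lemma 3 gives an $m$-dimensional subspace $H\subseteq D$ and a vector $b_0\in D\setminus H$.

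Almost surely, $A$ is invertible on $H$ and $Ab_0\ne0$. For such an $A$, choose a basis $b_1,\dots,b_m$ of $H$ with $A(b_0+b_1+\dots+b_m)=0$. Choose $b_j^{(r)}\in C_r$ converging to $b_j$. For large $r$, the system
$$A\Big(b_0^{(r)}+\sum_{j=1}^mt_jb_j^{(r)}\Big)=0$$
has a unique solution, and this solution tends to $(1,\dots,1)$. The vector in parentheses is then a non-zero element of $C_r\cap\mathrm{null}(A)$. Dominated convergence gives a contradiction, which proves (15).

Fix $r$ with $\theta_r+L/r\le\zeta$, and put $P=r^2$.

*Step 2: the dictionaries.* For a digit string $j\in\{0,\dots,P-1\}^r$ and $1\le i\le L$, write
$$\sum_{l=1}^rj_lM^lv_i^{(l)}=(\mu_i(j),p_i(j))\in\mathbb R\times\mathbb R^{k-1}.$$
Suppose that $l$ is the last position at which $j$ and $j'$ differ. The difference of the two sums, divided by $(j_l-j'_l)M^l$, tends to $v_i^{(l)}\in\mathcal K$ as $M\to\infty$. Fix $M$ so large that all these differences lie in $\mathcal K$.

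Then each $\Gamma_i=\{p_i(j)\}_j$ is an $\epsilon$-chain with $N=P^r$ points. Put $F_i=F(\Gamma_i,\eta)$. For small $\eta$, Lemma 2 gives (a).

*Step 3: the signals.* Define
$$x_i(j)=(1+\eta\mu_i(j))\,(1,\eta p_i(j))=e_1+\eta\,(\mu_i(j),p_i(j))+O(\eta^2).$$
This vector belongs to $\Sigma(F_i)$. Let $J=(j^1,\dots,j^L)$ consist of independent uniform digit strings, and put $x(J)=(x_i(j^i))_{i\le L}$.

Say that $J$ and $J'$ are on the same *$l$-line* if $J'$ arises from $J$ by adding one integer $t$ to the $l$th digit of all $L$ strings. If $t\ne0$, then
$$\frac{x(J')-x(J)}{\eta|t|}=\mathrm{sign}(t)\,v^{(l)}+O(\eta). \tag{16}$$
There are finitely many such pairs. Fix $\eta$ so small that (a) holds and all the errors in (16) have norm at most $1/r$.

The $l$-lines partition the index set. Each of them contains a point at which some string has $l$th digit zero. Their number is therefore at most $L/P$ times the number of indices.

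Now let $f$ be any regularizer. On each $l$-line, all points $J$ except at most one have a companion $J'\ne J$ on that line with $f(x(J'))\le f(x(J))$. So with probability at least $1-rL/P=1-L/r$, the random $J$ has such a companion for every $l\le r$. In that case, (16) shows that $\mathcal D(f,x(J))$ contains an $r$-rich cone. The recovery probability is thus at most $L/r+\theta_r\le\zeta$. This proves (b).

*Step 4: the remaining assertions.* For (c), use $f(x)=\|x_1\|_{F_1,w}$. The columns of $A$ belonging to parts $2,\dots,L$ are almost surely independent and span a subspace of codimension two. Projecting onto its orthogonal complement leaves two Gaussian measurements of $x_1$. By (a) these recover $x_1$, and linear inversion gives the other parts.

Finally, let $\zeta\le1/(Lk)$. Lemma 2 gives $\kappa(\Sigma(F_i))\le3$. By (b), each $f$ has a signal $x$ at which it fails with probability at least $1-\zeta$ for every $m\le(L-1)k+1$. Applying (6) to the closure of the descent cone gives
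$$\delta(\mathcal D(f,x))\ge((L-1)k+2)(1-\zeta)-1\ge(L-1)k.\qquad∎$$

### F. Proof of Theorem 3

*Part (a).* Let $d=\min\{k-2,\lfloor(\log N)/9\rfloor\}$. If $d=0$, a single line suffices, because Theorem 1 gives $\kappa(\Sigma^L)\ge L/2$. Assume $d\ge1$. We work in $\mathbb R^{d+2}$ and pad with zeros. Set
$$\epsilon=\frac1{48(d+2)^2},\qquad P=2^d,\qquad R=P^2/\epsilon.$$

Let $\psi:\mathbb R\to\mathbb R^d$ be $P$-periodic and linear between consecutive integers, with $\psi(0),\dots,\psi(P-1)$ enumerating $Y=\{\pm d^{-1/2}\}^d$. Then $\|\psi\|\le1$ and $\psi$ is 2-Lipschitz. Put $p(u)=(u,\frac\epsilon2\psi(u))$.

Let $U$ be the set of points on the circle $u_1^2+u_2^2=R^2$ that have at least one integer coordinate. Let $\Gamma$ consist of the points $p(u)$, where $u$ ranges over the coordinates of points of $U$. This is an $\epsilon$-chain with at most $4R+3\le e^{9d}\le N$ points. Lemma 2, in dimension $d+2$ and with $\zeta=1/(d+2)$, gives $\eta>0$ such that $\Sigma=\Sigma(F(\Gamma,\eta))$ has $\kappa(\Sigma)\le3$.

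Consider the finite set $T\subset\Sigma^2$ of points
$$x(u_1,u_2)=\big(1,\eta p(u_1);\ 1,\eta p(u_2)\big),\qquad(u_1,u_2)\in U.$$
Fix one such point $x$. After exchanging the parts if necessary, $|u_1|\le R/\sqrt2$. The upper or lower semicircle containing $(u_1,u_2)$ is the graph of a function $\vartheta$. On $[u_1-P,u_1+P]\subset[-0.8R,0.8R]$ we have $|\vartheta''|\le5/R$.

For $\sigma\in Y$, choose an integer $j\in(u_1,u_1+P]$ with $\psi(j)=\psi(j-P)=\sigma$. Write $u_1=\lambda j+(1-\lambda)(j-P)$ with $\lambda\in[0,1]$, and set
$$h_\sigma=\eta^{-1}\big[\lambda\,x(j,\vartheta(j))+(1-\lambda)\,x(j-P,\vartheta(j-P))-x\big]\in\mathrm{cone}(T-x).$$
This vector has the form
$$h_\sigma=\big(0,\ 0,\ \tfrac\epsilon2(\sigma-\psi(u_1));\ \ 0,\ a_\sigma,\ \xi_\sigma\big).$$
The error bound for linear interpolation gives $|a_\sigma|\le5P^2/(8R)\le\epsilon$. Also $\|\xi_\sigma\|\le\epsilon$. Hence $\|h_\sigma\|\le\sqrt3\,\epsilon$.

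Let $g'\in\mathbb R^d$ be the part of $g$ in the third group of coordinates, and take $\sigma=\mathrm{sign}(g')/\sqrt d$. The other coordinates of $g$ are independent of $\sigma$, so
$$\mathbb E\langle g,h_\sigma\rangle=\tfrac\epsilon2\sqrt{2d/\pi}.$$
By (5) and Jensen's inequality, $\delta(\mathrm{cone}(T-x))\ge d/(6\pi)$. Since $x\in T$ was arbitrary, $\kappa(\Sigma^2)\ge d/(6\pi)$. Theorem 1 now gives $\kappa(\Sigma^L)\ge\lfloor L/2\rfloor\,d/(6\pi)$, which proves (a).

*Part (b).* By Theorem 1, it suffices to bound $\bar\kappa$ for a single union of lines. The choice $f=0$ gives $\bar\kappa\le k$.

Let $a_j$ be unit vectors spanning the distinct lines, and put
$$Q_w=\{z:\ |\langle z,a_j\rangle|\le w_j\ \text{for all }j\},\qquad w_0=\sqrt{2\log(4N)},\qquad\tau=\frac1{2Nw_0}.$$
Maximize the continuous function $\mathbb P(g\in Q_w)-\tau\sum_jw_j$ over $w\ge0$. It tends to $-\infty$ at infinity. By a union bound, it is at least $1/4$ when all $w_j=w_0$. So a maximizer exists, and all its entries are positive.

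Let $S_j=\{z\perp a_j:\ z+w_ja_j\in Q_w\}$, and let $\gamma_j$ be its standard Gaussian measure in $a_j^\perp$. Since the lines are distinct, the Gaussian measure of the slice defined by the other constraints depends continuously on its height. Differentiating in $w_j$ at the maximizer therefore gives
$$\sqrt{2/\pi}\;e^{-w_j^2/2}\,\gamma_j=\tau.$$

Let $f$ be the support function of $Q_w$. At positive multiples of $a_j$, its subdifferential is $w_ja_j+S_j$. Talagrand's inequality [19] bounds the squared quadratic Wasserstein distance to the standard Gaussian measure by twice the relative entropy. Applying it to the Gaussian measure conditioned on $S_j$ yields
$$\mathbb E\,\mathrm{dist}^2(g,w_ja_j+S_j)\le1+w_j^2+2\log(1/\gamma_j)\le1+2\log(1/\tau)=O(\log N).$$
Negative multiples are symmetric, and $\partial f(0)=Q_w$ contains all these sets. ∎

### G. Proof of Theorem 4

We fix a large $w$ and let $s\to\infty$. The symbol $o_w(1)$ denotes a quantity that tends to zero as $w\to\infty$ with $k$ fixed. Put
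$$\xi=\min\{(\chi_k-w)_+,\ w/2\},\qquad\beta=2\,\mathbb E\xi/w,\qquad b=k+w^2.$$
Choose $\rho_1=b/k$ and $\rho_2=1+1/\beta$. Write $q_i=\lceil\rho_is\rceil$ and $a=kq_1$. Then $a/s\to b$ and $(q_2-s)/s\to1/\beta$.

The density of $\chi_k$ at $w+u/w$, divided by its density $p$ at $w$, equals
$$(1+u/w^2)^{k-1}e^{-u-u^2/(2w^2)}.$$
This ratio tends to $e^{-u}$ locally uniformly. It is at most $e^{-u/2}$ for $u\ge0$ and $w^2\ge2k$. Dominated convergence gives $\beta\sim2p/w^3\to0$ and, for each fixed real $\tau$,
$$\mathbb E\xi^2/\beta=1+o_w(1),\qquad\varphi(w+\tau/w)/\beta=e^{-\tau}+o_w(1). \tag{17}$$

*One part.* Write $x=(x',x'')$ for the two groups of blocks, and use
$$f(x)=\tfrac{\sqrt a}2\|x'\|+w\|x''\|_{1,2}.$$
Apply (S2) with $t=1+\tau/w^2$.

If $x'\ne0$, the bound is $a+t^2a/4+q_2\varphi(tw)$. After division by $s$, its limit is
$$\tfrac54b+\tfrac12\tau+e^{-\tau}+o_w(1).$$
If $x'=0$, then by (13) the bound is at most
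$$\mathbb E(\chi_a-t\sqrt a/2)_+^2+s(k+t^2w^2)+(q_2-s)\varphi(tw).$$
After division by $s$, the limit of this expression is
$$\tfrac54b+\tfrac32\tau+e^{-\tau}+o_w(1).$$
Take $\tau=\log2$ in the first case and $\tau=-\log(3/2)$ in the second. The terms involving $\tau$ are then below $0.847$ and $0.892$, respectively. Hence
$$\limsup_{s\to\infty}\kappa(\Sigma)/s\le\tfrac54b+0.892+o_w(1). \tag{18}$$

*Two parts.* Every regularizer for $\Sigma^2$ is finite everywhere, hence continuous. Let $T$ be the compact set of pairs, in either order, of the following two kinds of signal:

- a signal supported in the first group, with norm $\sqrt a/w$;
- a signal with exactly $s$ non-zero blocks, all in the second group and all of norm one.

By (8), it suffices to bound the statistical dimension of the closure $C$ of $\mathrm{cone}(T-x)$ for each $x\in T$. By symmetry, take $x=(x',0;\,0,x'')$. Let $S$ be the block support of $x''$, and let $I$ be the other $q_2-s$ positions of the second group. The cone $C$ contains the following vectors.

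1. All vectors tangent to the product of the spheres through $x'$ and through the blocks $x''_j$, $j\in S$.
2. All vectors in the second part with blocks $h_c$ for $c\in I$ and $-\nu_jx''_j$ for $j\in S$, where $\nu_j\ge0$ and $\sum_j\nu_j=\sum_c\|h_c\|$. These are conic combinations of moves of a single block.
3. All vectors $\mu(-x',v;\,u,-x'')$ with $\mu\ge0$, $\|u\|\le\sqrt a/w$, $\max_c\|v_c\|\le1$ and $\sum_c\|v_c\|\le s$. These arise by exchanging the roles of the parts and taking convex hulls.

We add one vector of each type. For type 1, take the projection of $g$ onto the tangent space. For $c\in I$ and each part $i$, let $h_{i,c}$ point along the block $g_{i,c}$ and have norm $\min\{(\|g_{i,c}\|-w)_+,w/2\}$. By the law of large numbers,
$$Z_i:=s^{-1}\sum_{c\in I}\|h_{i,c}\|\to w/2\quad\text{in probability}.$$
For type 3, take $\mu=\max\{w/2,Z_1\}$. Put $v_c=h_{1,c}/\mu$ on $I$ and $v_c=0$ elsewhere. Let $u$ have norm $\sqrt a/w$ and point along the corresponding part of $g$.

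For type 2, use the blocks $h_{2,c}$. Let $r_j=\langle g_{2,j},x''_j\rangle$, and let $\bar r_j$ be $r_j$ clipped to $[-w/2,w/2]$. Take $\nu_j=\lambda(w/2-\bar r_j)$, with $\lambda$ chosen so that $\sum_j\nu_j=sZ_2$. This is possible with probability tending to one, and $\lambda\to1$ in probability.

Let $h\in C$ be the sum of the three vectors. The contributions to $(2\langle g,h\rangle-\|h\|^2)/s$ converge in probability to the following limits.

- The first group of each part contributes $b-b/4$, for a total of $3b/2$.
- The positions in $I$, over both parts, contribute $\frac2\beta\mathbb E(2\chi_k\xi-\xi^2)$. Since $\chi_k\xi\ge(w+\xi)\xi$, (17) shows that this is at least $2w^2+2+o_w(1)$.
- The positions in $S$ of the second part contribute $k-1+\mathbb E[2r(\bar r-w)-(\bar r-w)^2]$, where $r$ is standard normal. This equals $k-w^2+o_w(1)$.

The law of the total does not depend on $x$. By (5), $\|\Pi_Cg\|^2/s$ is at least the positive part of the total. Hence
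$$\liminf_{s\to\infty}\kappa(\Sigma^2)/s\ge\tfrac52b+2+o_w(1). \tag{19}$$
Subtracting twice (18) from (19) leaves $0.216+o_w(1)$, which exceeds $1/5$ for large $w$. ∎

### H. Proof of Theorem 5

Theorem 1 gives $\kappa(\Sigma^L)\le L\bar\kappa(\Sigma)$. We prove the matching lower bound in three steps.

*Step 1: reduction to finite sets.* We claim that $\bar\kappa(\Sigma)=\sup_T\bar\kappa(T)$, where $T$ ranges over the finite subsets of $\Sigma$. Only the inequality $\le$ needs proof. Let $c$ exceed the supremum.

Let $\mathcal Z$ be the set of 1-Lipschitz maps $z:\mathbb R^n\to\mathbb R^n$ with $\mathbb E\|g-z(g)\|^2\le c$. Such maps satisfy $\|z(0)\|\le\sqrt c+2\sqrt n$. By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal Z$ is compact for locally uniform convergence. Hence the product $\mathcal Z^\Sigma$ is compact.

For finite $T$, consider the families $(z_x)\in\mathcal Z^\Sigma$ for which $\{(x,z_x(u)):x\in T,\ u\in\mathbb R^n\}$ is cyclically monotone. They form a closed set. This set is non-empty, since we may take the projections onto $\partial f(x)$ for a regularizer $f$ with risk at most $c$ on $T$. These sets decrease as $T$ grows, so they have a common point.

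Rockafellar's theorem then gives a convex $f$ with $z_x(u)\in\partial f(x)$ for all $x\in\Sigma$ and all $u$. Hence $\bar\kappa(\Sigma)\le c$.

*Step 2: a least favorable distribution.* Fix a finite $T\subseteq\Sigma$. Let $\mathcal R\subseteq\mathbb R^T$ consist of the vectors that dominate $(\mathbb E\,\mathrm{dist}^2(g,\partial f(x)))_{x\in T}$ for some regularizer $f$ for $T$. This set is convex, because a convex combination of subgradients is a subgradient of the corresponding combination of functions.

Separate $\mathcal R$ from the open convex set $\{r:\ r_x<\bar\kappa(T)\text{ for all }x\}$. This gives a probability vector whose inner product with every element of $\mathcal R$ is at least $\bar\kappa(T)$. Mix it with an $\varepsilon$ fraction of the uniform distribution. We obtain a distribution $\pi$ of full support on $T$ such that
$$\sum_{x\in T}\pi_x\,\mathbb E\,\mathrm{dist}^2(g,\partial f(x))\ge(1-\varepsilon)\bar\kappa(T) \tag{20}$$
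for every regularizer $f$ for $T$.

*Step 3: permuting the parts.* Choose a sequence $x_1,x_2,\dots$ in $T$ with limiting frequencies $\pi$. Let $T_L\subseteq\Sigma^L$ be the set of all permutations of $(x_1,\dots,x_L)$. Its cones at different points are congruent. Let $C_L$ be the cone at $(x_1,\dots,x_L)$.

Let $g_1,g_2,\dots$ be independent standard normal vectors in $\mathbb R^n$. Let $(z_1^L,\dots,z_L^L)$ be the projection of $(g_1,\dots,g_L)$ onto $C_L^\circ$. By (8) and (5),
$$\kappa(\Sigma^L)\ge\mathbb E\sum_{l=1}^L\|g_l-z_l^L\|^2. \tag{21}$$
Membership in $C_L^\circ$ means that $\sum_l\langle z_l^L,x_{\sigma(l)}-x_l\rangle\le0$ for every permutation $\sigma$. Thus the pairs $(x_l,z_l^L)$ form a cyclically monotone set.

Almost surely, the empirical law of $(x_l,g_l)_{l\le L}$ converges weakly to $\pi\otimes N(0,I)$, and $L^{-1}\sum_l\|g_l\|^2\to n$. Fix such a realization. Since $\sum_l\|z_l^L\|^2\le\sum_l\|g_l\|^2$, the empirical laws of the triples $(x_l,g_l,z_l^L)$ are tight. Choose a subsequence that attains the lower limit of $L^{-1}\sum_l\|g_l-z_l^L\|^2$ and along which these laws converge to the law of a triple $(X,G,Z)$.

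Every point in the support of $(X,Z)$ is a limit of pairs $(x_l,z_l^L)$, so this support is cyclically monotone. Hence $Z\in\partial f(X)$ almost surely for some convex $f$. This $f$ is finite on $T$ because $\pi$ has full support. By the portmanteau theorem and (20),
$$\liminf_{L\to\infty}\frac1L\sum_{l=1}^L\|g_l-z_l^L\|^2\ge\mathbb E\|G-Z\|^2\ge(1-\varepsilon)\bar\kappa(T).$$
Fatou's lemma and (21) give $\liminf_L\kappa(\Sigma^L)/L\ge(1-\varepsilon)\bar\kappa(T)$. Let $\varepsilon\to0$ and apply Step 1. ∎
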